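\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\keff}{\kappa_{\mathrm{eff}}}
\newcommand{\PJS}{\Phi_{\mathrm{JS}}}

\title{Convergence of Personalized Federated DPO via One Remainder Bound:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized Federated Direct Preference Optimization (pFedDPO) trains a shared base model together with a private LoRA adapter on each client. Jiang and Sarkar state a convergence bound for it, and their proof rests on five lemmas from an earlier analysis. However, that bound is false in its stated generality: we give a log-linear DPO counterexample that survives any change of the numerical constants. We prove a corrected bound in two short steps, by treating client drift and adapter bias as one remainder and estimating it with the triangle inequality. The result covers every step size, participation level and number of local steps allowed in the original, keeps its optimization term exactly, and makes its adapter constant explicit. It implies the original inequality when the numbers of clients and local steps are small and all clients participate. For general smooth losses, its noise and heterogeneity terms are optimal up to an absolute constant at every choice of the parameters.
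\end{abstract}

\section{Introduction}

Direct Preference Optimization (DPO) \citep{rafailov} fits a language model to pairwise human judgments through a logistic loss. When the judgments belong to clients who cannot pool them, the loss can be minimized by FedAvg \citep{mcmahan}, which gives the FedDPO method of \citet{jiang}. Because clients disagree, \citet{js} add a private LoRA adapter \citep{hu} on each client and average only the base model. Their main theorem bounds the stationarity error of this method, pFedDPO, in terms of the heterogeneity $\keff^2$ left after adaptation and an adapter error $\varepsilon_\phi$.

Their proof reruns Lemmas C.1--C.5 of \citet{jiang} and follows the adapter bias through the descent and drift estimates. A more direct route is to compare every local gradient with the personalized gradient \emph{at the broadcast model}. Drift and bias then form a single remainder, whose size obeys one linear inequality.

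Our contributions are as follows. We give a self-contained two-step convergence proof for pFedDPO (Theorem~\ref{thm:main}). We do not obtain the inequality of \citet{js} for all parameters, because it is false (Proposition~\ref{prop:false}). We do recover it, with its constants, in an explicit range (Corollary~\ref{cor:js}), and we show that the terms replacing it cannot be improved for general smooth losses (Proposition~\ref{prop:sharp}). Those terms have the form known for FedAvg \citep{fedvarp}, so we claim no new rate.

\section{Background and Problem Setup}

\noindent\textbf{Federated DPO.}
Client $i\in[N]$ holds a set $\mathcal D_i$ of preference pairs and has loss
\[
\cL^i_\theta=\Ex_{(\tau^+,\tau^-)\sim\mathcal D_i}\,
\ell\Big(\beta\log\frac{\pi_\theta(\tau^+)}{\pi_\theta(\tau^-)}-\beta\log\frac{\pi_{\rm ref}(\tau^+)}{\pi_{\rm ref}(\tau^-)}\Big),
\]
where $\ell=-\log\sigma$ and $\sigma(x)=1/(1+e^{-x})$.

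\medskip\noindent\textbf{LoRA.}
An adapter $\phi=(A,B)$ adds low-rank products $BA$ to some weight matrices in $\theta\in\mathbb R^d$. If $\Gamma$ is the resulting shift, the adapted loss is $\cL^i_{\theta,\phi}=\cL^i_{\theta+\Gamma}$. The personalized objectives are
\[
F_i(\theta)=\min_\phi\cL^i_{\theta,\phi},\qquad F=\frac1N\sum_iF_i,\qquad F^*=\inf F.
\]
Beyond the assumptions below, our upper bound uses only that the losses are differentiable and bounded below.

\section{Convergence of Personalized FedDPO}

\noindent\textbf{Algorithm.}
Fix $\theta^0$. Round $r$ has three stages.
\begin{itemize}
\item The server draws a uniformly random set $\mathcal S_r$ of $S$ clients, independently of the past and of the round's mini-batches.
\item Each selected client starts from $\theta_i^{r,0}=\theta^r$ and its stored adapter. For $0\le e<E$ it sets
\[
\theta_i^{r,e+1}=\theta_i^{r,e}-\eta\big(\nabla_\theta\cL^i_{\theta_i^{r,e},\phi_i^{r,e}}+\xi_i^{r,e}\big),
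\]
where $\xi_i^{r,e}$ is the mini-batch noise, and it updates its adapter.
\item The server sets $\theta^{r+1}=\frac1S\sum_{i\in\mathcal S_r}\theta_i^{r,E}$.
\end{itemize}
As usual, we imagine that unselected clients also run the local steps and discard the outcome. The local iterates of round $r$ are then defined for all $i$ and are independent of $\mathcal S_r$.

\medskip\noindent\textbf{Convergence Analysis.}
\citet{js} apply the standing assumptions of \citet{jiang} to the functions $F_i$. We need only the following part of them.

\begin{assumption}[Smoothness, Noise and Heterogeneity]\label{as:base}
Each $\nabla F_i$ is $L$-Lipschitz. Given everything before local step $(r,e)$, the noises $\xi_i^{r,e}$ are centered and independent across clients, and $\Ex\|\xi_i^{r,e}\|^2\le\zeta_g^2$. For every $r$, $\frac1N\sum_i\Ex\|\nabla F_i(\theta^r)-\nabla F(\theta^r)\|^2\le\keff^2$.
\end{assumption}

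The second assumption is their adapter assumption, which we need only locally.

\begin{assumption}[Adapters]\label{as:adapter}
At each local iterate $(\theta,\phi)$ of client $i$, $\Ex\|\nabla_\phi\cL^i_{\theta,\phi}\|^2\le\varepsilon_\phi$. For $\psi$ in a neighborhood of the closed ball with center $\phi$ and radius $\|\nabla_\phi\cL^i_{\theta,\phi}\|/\mu_\phi$, the map $\psi\mapsto\nabla_\theta\cL^i_{\theta,\psi}$ is $L_{\theta\phi}$-Lipschitz and the Polyak--\L ojasiewicz (PL) inequality holds:
\[
\|\nabla_\psi\cL^i_{\theta,\psi}\|^2\ge2\mu_\phi\big(\cL^i_{\theta,\psi}-F_i(\theta)\big).
\]
\end{assumption}

Let $\rho=\frac{N-S}{S(N-1)}$, with $\rho=0$ when $S=N$.

\begin{theorem}[Corrected pFedDPO Bound]\label{thm:main}
Let Assumptions~\ref{as:base} and~\ref{as:adapter} hold and let $0<\eta\le1/(8LE)$. For every adapter rank and every $R\ge1$,
\begin{equation}\label{eq:main}
\frac1R\sum_{r=0}^{R-1}\Ex\|\nabla F(\theta^r)\|^2\le\frac{2(F(\theta^0)-F^*)}{\eta ER}+\Phi+C\varepsilon_\phi,
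\end{equation}
where $C=6L_{\theta\phi}^2/\mu_\phi^2$ and
\[
\Phi=\frac{2L\eta\zeta_g^2}{S}+2L\eta E\rho\,\keff^2+6L^2\eta^2(E-1)^2\keff^2+6L^2\eta^2(E-1)\zeta_g^2.
\]
\end{theorem}

\noindent\textbf{\textit{Proof sketch.}}
Write each local gradient as $\nabla F_i(\theta^r)$ plus noise plus a remainder. Let $V$ be the largest root-mean-square size of the remainder during the round. The triangle inequality bounds $V$ by known quantities plus $L\eta E\,V$, and we solve for $V$. The server step is an unbiased gradient step perturbed by at most $\eta EV$, so smoothness of $F$ finishes the argument. The Appendix gives every line.

\medskip
Theorem~1 of \citet{js} asserts, for $\eta\le\min\{1/(8LE),S/(16LNE)\}$, inequality~\eqref{eq:main} with $C=\mathcal O(L_{\theta\phi}^2/\mu_\phi^2)$ and with $\Phi$ replaced by
\[
\PJS=\frac{8L\eta\zeta_g^2}{S}+16L^2\eta^2E\keff^2+\frac{16L^2\eta^2E^2\zeta_g^2}{S}.
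\]
We call this the \emph{original inequality}. Table~\ref{tab:terms} compares the two. Its qualitative message stands: heterogeneity enters only through $\keff^2$, and inexact adapters cost $C\varepsilon_\phi$. The condition $\eta\le S/(16LNE)$ is not needed for Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Source of error & Original inequality & Theorem~\ref{thm:main}\\
\midrule
Gradient noise & $8L\eta\zeta_g^2/S$ & $2L\eta\zeta_g^2/S$\\
Client sampling & absent & $2L\eta E\rho\,\keff^2$\\
Drift from heterogeneity & $16L^2\eta^2E\keff^2$ & $6L^2\eta^2(E-1)^2\keff^2$\\
Drift from noise & $16L^2\eta^2E^2\zeta_g^2/S$ & $6L^2\eta^2(E-1)\zeta_g^2$\\
\bottomrule
\end{tabular}
\caption{The terms of $\PJS$ and $\Phi$.}\label{tab:terms}
\end{table}

\begin{corollary}\label{cor:js}
Under the hypotheses of Theorem~\ref{thm:main}, the original inequality holds whenever $\Phi\le\PJS$. This is the case if $S\le10$ and either (a) $S=N$ and $E\le4$, or (b) $\keff\le\zeta_g$ and $E\le3$.
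\end{corollary}

\begin{proof}
For $E\le4$ we have $6(E-1)^2\le16E$. For $S\le10$ we have $6(E-1)\le16E^2/S$, since $E^2\ge4(E-1)$. The sampling term vanishes in case (a). In case (b) it is at most $6L\eta\zeta_g^2/S$, since $\rho\le1/S$.
\end{proof}

Case (a) contains the default values $N=S=5$, $E=3$ of \citet{js}.

\section{Counterexamples}

\noindent\textbf{A two-client check.}
Take $F_{1,2}(\theta)=(\theta\pm1)^2/2$ with exact gradients and $S=E=1$, so that $L=\keff=1$ and $\zeta_g=\varepsilon_\phi=0$. Then $\theta^{r+1}=(1-\eta)\theta^r\pm\eta$ with a fair random sign, and $\Ex\,F'(\theta^r)^2\to\eta/(2-\eta)$. This exceeds $\PJS=16\eta^2$ at every permitted step size $\eta\le1/32$.

\medskip\noindent\textbf{A DPO instance.}
One might hope that the original inequality is saved by the structure of DPO, by full participation, or by the larger closed-form values of $L$ and $\zeta_g$ in \citet{jiang}. It fails even with all three.

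\begin{proposition}\label{prop:false}
For every $N$ divisible by $3$ there is a log-linear DPO problem with rank-one adapters that has the following properties. It satisfies Assumptions 3.4--4.1 of \citet{jiang}, Assumption~1 of \citet{js}, and Assumptions~\ref{as:base}--\ref{as:adapter} above, with $\varepsilon_\phi=0$ and any $L\ge1/3$, $\keff^2\ge2/9$, $\zeta_g\ge0$. For $S=N$ and $\eta E\le1/16$,
\[
\liminf_{r\to\infty}\|\nabla F(\theta^r)\|\ge\frac{\eta(E-1)}{340}.
\]
\end{proposition}

For this problem the closed forms of \citet{jiang} give $L=6$ and $\zeta_g^2=8$. Use these values or any smaller valid ones, and take $S=N=E$ and $\eta=1/(100E)$, which is a permitted step size. As $R\to\infty$, the left side of the original inequality has lower limit at least $10^{-10}$ for every such $E$. The right side tends to $\PJS=\mathcal O(1/E)$. The inequality therefore fails for large $E$, and it still fails if its numerical constants are enlarged.

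\medskip\noindent\textbf{Sharpness.}
For general smooth losses, $\Phi$ is the correct error floor at every choice of the parameters.

\begin{proposition}\label{prop:sharp}
Fix $N\ge2$, $1\le S\le N$, $E\ge1$, $L>0$, $\keff,\zeta_g\ge0$ and $0<\eta\le1/(8LE)$. There are smooth losses on $\mathbb R$ and a noise law satisfying Assumptions~\ref{as:base}--\ref{as:adapter} with $\varepsilon_\phi=0$ such that
\[
\liminf_{R\to\infty}\frac1R\sum_{r<R}\Ex\|\nabla F(\theta^r)\|^2\ge\frac{\Phi}{20000}.
\]
\end{proposition}

Hence, at any parameter values where the original inequality holds for all such losses, $\Phi\le20000\,\PJS$, and Theorem~\ref{thm:main} implies it up to an absolute constant.

\section{Related Work}

Nonconvex FedAvg with partial participation has been analyzed by \citet{scaffold}, \citet{fednova} and \citet{yang}, among others. The closest statement to ours is Theorem~1 of \citet{fedvarp}. For unbiased gradients it has the four terms of $\Phi$ up to constants, and with unit server step it assumes $\eta\le1/(24LE)$. \citet{wang26} recently treated more general noise without bounded heterogeneity. Shared and private parameter blocks are studied by \citet{pillutla} and \citet{chen}, who prove joint stationarity in both blocks. Lower bounds for client drift appear in \citet{scaffold}, \citet{woodworth} and \citet{glasgow}. The Appendix compares the proofs and credits the techniques we borrow.

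\section{Conclusion}

Expanding local gradients at the broadcast model reduces the analysis of pFedDPO to one remainder estimate and one descent estimate. The resulting bound depends on residual heterogeneity and adapter error, as Jiang and Sarkar proposed. Its dependence on participation and local steps differs from theirs, and the examples show that a change is necessary.

\clearpage
\appendix

\section{Additional Related Work}

The usual FedAvg proof bounds the squared drift by a recursion over local steps, using Young's inequality with an $E$-dependent weight, and then unrolls it \citep{scaffold,yang}. If the sampling variance is computed for the accumulated local gradients, one must also bound heterogeneity along the local trajectories. In their more general setting, \citet{wang26} reach the one-round inequality this way in seven lemmas. \citet{js} must in addition carry the adapter bias through both descent and drift.

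The proof below removes these steps. It has no recursion to unroll, it uses sampling variance and heterogeneity only at $\theta^r$, and it meets the adapter bias once.

Its ingredients have precedents. Moving the drift to the left side of its own bound is done, for sums of squares, by \citet{fednova} and \citet{rr}. Our version, with a maximum of unsquared norms, is the discrete form of the a priori estimate in Picard's existence theorem. Trajectories for unselected clients are standard \citep{yang,wang26}. Lemma~\ref{lem:bias} is the bias estimate of \citet{js} and rests on the PL error bound \citep{karimi}. We prove it by the classical Ekeland-type argument of Ioffe and of Az\'e and Corvellec, surveyed by \citet{nguyen}. In the lower bounds, clients of unequal curvature follow \citet{scaffold}, and the piecewise quadratic follows \citet{woodworth} and \citet{glasgow}.

\section{Proof of Theorem~\ref{thm:main}}

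\begin{lemma}[Adapter bias]\label{lem:bias}
At each local iterate $(\theta,\phi)$,
$\;\|\nabla_\theta\cL^i_{\theta,\phi}-\nabla F_i(\theta)\|\le(L_{\theta\phi}/\mu_\phi)\|\nabla_\phi\cL^i_{\theta,\phi}\|$.
\end{lemma}

\begin{proof}
Put $h(\psi)=\big(2(\cL^i_{\theta,\psi}-F_i(\theta))/\mu_\phi\big)^{1/2}$ and $\delta=\|\nabla_\phi\cL^i_{\theta,\phi}\|/\mu_\phi$. The PL inequality says that $h(\phi)\le\delta$, and that $\|\nabla h\|\ge1$ at points of the neighborhood where $h>0$. For $0<c<1$, let $\psi$ minimize the coercive function $h+c\|\cdot-\phi\|$. Then $\|\psi-\phi\|\le\delta/c$, so $\psi$ lies in the neighborhood when $c$ is close to $1$. If $h(\psi)>0$, minimality would give $\|\nabla h(\psi)\|\le c<1$. Hence $h(\psi)=0$.

The nonnegative function $\cL^i_{\cdot,\psi}-F_i$ thus vanishes at $\theta$, so $\nabla_\theta\cL^i_{\theta,\psi}=\nabla F_i(\theta)$. The bias is therefore at most $L_{\theta\phi}\delta/c$. Let $c\uparrow1$.
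\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For random vectors $z_1,\dots,z_N$, use the norm $\|z_i\|_N=(\frac1N\sum_i\Ex\|z_i\|^2)^{1/2}$. Set
\begin{gather*}
a=L\eta E\le\tfrac18,\qquad b=\frac{L_{\theta\phi}}{\mu_\phi}\sqrt{\varepsilon_\phi},\\
U=\rho\keff^2+\frac{\zeta_g^2}{SE},\qquad D=L^2\eta^2\big((E-1)^2\keff^2+(E-1)\zeta_g^2\big),
\end{gather*}
so that $\Phi=2aU+6D$ and $C\varepsilon_\phi=6b^2$. Fix a round, write $\theta=\theta^r$, and drop the index $r$. Define
\[
v_i^e=\nabla_\theta\cL^i_{\theta_i^e,\phi_i^e}-\nabla F_i(\theta),\qquad V=\max_{e<E}\|v_i^e\|_N,\qquad G^2=\Ex\|\nabla F(\theta)\|^2.
\]
Both $V$ and $G$ are finite: the $\nabla F_i$ are Lipschitz and the bias and noise are square integrable, so all iterates are square integrable by induction.

\medskip\noindent(i) \emph{Remainder.}
Lemma~\ref{lem:bias} and smoothness give $\|v_i^e\|_N\le b+L\|\theta-\theta_i^e\|_N$, and
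\[
\theta-\theta_i^e=\eta\Big(e\nabla F_i(\theta)+\sum_{k<e}\xi_i^k\Big)+\eta\sum_{k<e}v_i^k.
\]
The terms in parentheses are orthogonal in mean square, so their sum has squared norm at most $e^2(G^2+\keff^2)+e\zeta_g^2$. The triangle inequality now gives
\[
V\le b+\sqrt{a^2G^2+D}+aV.
\]
Since $a\le\frac18$ and $\frac98\cdot2\cdot(\frac87)^2<3$, it follows that
\begin{equation}\label{eq:V}
\tfrac98V^2\le3\big(b^2+\tfrac1{64}G^2+D\big).
\end{equation}

\noindent(ii) \emph{Descent.}
We have $\theta^{r+1}=\theta-\eta E(g+v)$, where $g$ and $v$ are the averages of $\nabla F_i(\theta)+\xi_i^e$ and of $v_i^e$ over $i\in\mathcal S_r$ and $e<E$. As $\mathcal S_r$ is uniform and independent of these vectors,
\[
\Ex[g\mid\theta]=\nabla F(\theta),\qquad \Ex\|g\|^2\le G^2+U,\qquad \Ex\|v\|^2\le V^2.
\]
The last bound is Jensen's inequality. In the middle one, the $SE$ orthogonal noises contribute at most $\zeta_g^2/(SE)$. Sampling contributes at most $\frac1S(1-\frac{S-1}{N-1})\keff^2=\rho\keff^2$, because two draws without replacement have correlation $-1/(N-1)$.

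Apply smoothness of $F$ with $\frac12\|g+v\|^2\le\|g\|^2+\|v\|^2$, then $GV\le\frac14G^2+V^2$, and then \eqref{eq:V}:
\begin{equation}\label{eq:round}
\begin{split}
\frac{\Ex F(\theta^r)-\Ex F(\theta^{r+1})}{\eta E}
&\ge G^2-GV-a(G^2+U+V^2)\\
&\ge\tfrac58G^2-\tfrac98V^2-aU\\
&\ge\tfrac12G^2-aU-3D-3b^2.
\end{split}
\end{equation}
Average over $r<R$, use $F(\theta^R)\ge F^*$, and multiply by $2$.
\end{proof}

\section{Why the Original Inequality Fails: Technical Analysis}

\subsection{Setup}

A counterexample should not depend on how the adapter assumption is read, so we first identify the possible readings.

\begin{remark}[Global and local PL]\label{rem:pl}
The adapter gradient vanishes at $(A,B)=(0,0)$. If the PL inequality is required for all $(\theta,\phi)$, then $F_i(\theta)=\cL^i_\theta$, so the smoothness in Assumption~\ref{as:base} is exactly that assumed by \citet{jiang}. Moreover $\cL^i_{\theta+\Gamma}\ge\cL^i_\theta$ for every $\theta$ and every adapter shift $\Gamma$. Replacing $(\theta,\Gamma)$ by $(\theta+\Gamma,-\Gamma)$ gives equality, so the adapter cannot affect the loss. The appendix of \citet{js} also assumes that the minimizing shift is unique, and no problem satisfies both conditions. One must therefore drop uniqueness or read PL locally. Theorem~\ref{thm:main} covers both choices.
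\end{remark}

The construction has a switch $\lambda\in\{0,1\}$. For $\lambda=0$, PL holds globally. For $\lambda=1$, PL holds near the iterates and the minimizing shift is unique.

Take one state, horizon $H=1$, $\beta=1$, a uniform reference policy, and actions $(u,u')\in\{-1,0,1\}\times\{0,1\}$. The base is $\theta=(x,w)\in\mathbb R^2$, the adapter acts on the $1\times1$ matrix $w$, and
\[
\pi_{\theta,\phi}(u,u')\propto\exp(xu+su'),\qquad s=\lambda(w+BA).
\]
Each client holds three pairs. Two of them are $(0,1)\succ(0,0)$ and its reverse. The third is $(1,0)\succ(0,0)$ for $2N/3$ clients (type~1) and $(-1,0)\succ(1,0)$ for the others (type~2). A client of type $j$ has loss
\[
\tfrac13\big(f_j(x)+\ell(s)+\ell(-s)\big),\qquad f_1(x)=\ell(x),\quad f_2(x)=\ell(-2x).
\]
Each step uses all three pairs. We start from $x=w=B=0$ and $A=1$.

\subsection{Proof of Proposition~\ref{prop:false}}

\noindent(i) \emph{The base assumptions.}
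Since $\ell(s)+\ell(-s)=\log4+2\log\cosh(s/2)$ is minimized only at $s=0$, a client of type $j$ has $F_i=(f_j(x)+\log4)/3$. Also
\[
f_1'(x)=-\sigma(-x),\qquad f_2'(x)=2\sigma(2x),\qquad 0\le f_j''\le1.
\]
Thus $\cL^i_\theta$ and $F_i$ are $\frac13$-smooth. The gradients are exact, and both families have gradient diversity $\frac29\big((f_2'-f_1')/3\big)^2\le\frac29$.

Assumptions 3.4--4.1 of \citet{jiang} contain three further conditions. The first bounds the second moment of the score, which here is at most $\operatorname{Var}u+\operatorname{Var}u'\le2=:\zeta_\phi^2$. The second is a mixing condition between distinct time steps, which is empty for $H=1$, so $C_{\rm mix}=1$. The third is a spectral condition on the communication graph, which exact averaging satisfies. The closed forms in that paper are $L=(\beta^2C_{\rm mix}+2\beta)\zeta_\phi^2H=6$ and $\zeta_g^2=4\beta^2C_{\rm mix}\zeta_\phi^2H=8$.

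\medskip\noindent(ii) \emph{The adapter assumption.}
The gradients in $w,A,B$ vanish when $s=0$. These variables therefore never move, and $\varepsilon_\phi=0$. For $\lambda=0$ the PL and Lipschitz conditions are trivial.

For $\lambda=1$ the unique minimizing shift is $BA=-w$. Consider the set $w=0$, $|A-1|<\frac12$, $|B|<\frac12$. There the excess loss is $\frac23\log\cosh(s/2)\le s^2/12$, while the derivative in $B$ has size $|\frac A3\tanh(s/2)|\ge|s|/18$. So PL holds with $\mu_\phi=1/54$. The Lipschitz condition holds because the adapter enters through a smooth term that does not involve $x$.

\medskip\noindent(iii) \emph{One round from the optimum.}
Let $t=\eta/3$ and $f=(2f_1+f_2)/3$, so that $\|\nabla F\|=|f'|/3$. The function $f'(x)=\frac23(\sigma(2x)-\sigma(-x))$ is increasing and vanishes at $0$. Since $\sigma'\ge\frac15$ on $[-\frac12,\frac12]$, we have $f'(x)\ge2x/5$ on $[0,\frac14]$.

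Let $T$ be the map that one round applies to $x$. From $x=0$, the two types have local iterates $y_e$ and $-z_e$, where $y_0=z_0=0$ and
\[
y_{e+1}=y_e+t\sigma(-y_e),\qquad z_{e+1}=z_e+2t\sigma(-2z_e).
\]
Hence $0\le y_e\le te/2$ and $0\le z_e\le te\le\frac1{16}$. Then $2\sigma(-2z_e)\ge1-z_e\ge\frac34$, so $z_e\ge\frac34te$ and $2z_e-y_e\ge te$. Therefore
\[
T(0)=\frac{2y_E-z_E}{3}=\frac{2t}{3}\sum_{e<E}\big(\sigma(-y_e)-\sigma(-2z_e)\big)\ge\frac{2t^2}{15}\sum_{e<E}e=tE\,x_*,
\]
where $x_*=t(E-1)/15$.

\medskip\noindent(iv) \emph{Many rounds.}
Each local step has derivative at least $1-t$, so $T'\ge(1-t)^E\ge1-tE>0$. Thus $T(x)\ge tE\,x_*+(1-tE)x$ for $x\ge0$. By induction, the value of $x$ after $r$ rounds is at least $(1-(1-tE)^r)x_*$. It follows that
\[
\liminf_{r\to\infty}\|\nabla F(\theta^r)\|\ge\frac{f'(x_*)}{3}\ge\frac{2x_*}{15}=\frac{2\eta(E-1)}{675}\ge\frac{\eta(E-1)}{340},
\]
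as claimed. \qed

\medskip
For $\lambda=0$ the algorithm is plain FedDPO, so the failure is not caused by the adapters.

\subsection{Proof of Proposition~\ref{prop:sharp}}

Rescaling $\theta$ and $\eta$ by $L$, we may assume $L=1$. Keep the notation $a,U,D$ from the proof of Theorem~\ref{thm:main}. Let $\omega_i=\omega$ for $\lfloor N/2\rfloor$ clients, $\omega_i=-\omega$ for as many others, and $\omega_i=0$ for any remaining client. Choose $\omega$ so that $\frac1N\sum_i\omega_i^2=\keff^2$. At least two thirds of the clients have $|\omega_i|=|\omega|$, so $\frac1N\sum_i|\omega_i|\ge\frac34\keff$.

Use losses that ignore the adapter, with $F_i'(\theta)=q(\theta)+\omega_i$. Take independent $\mathcal N(0,\zeta_g^2)$ noises and $\theta^0=0$. Both choices of $q$ below satisfy the assumptions.

\medskip\noindent(i) \emph{Variance terms.}
Let $q(\theta)=\theta$ and $p=(1-\eta)^E$. With bars denoting averages over $\mathcal S_r$,
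\[
\theta^{r+1}=p\,\theta^r-(1-p)\bar\omega-\eta\sum_{e<E}(1-\eta)^{E-1-e}\bar\xi^{r,e}.
\]
The terms are centered and uncorrelated. Since $1-p\ge a/2$,
\[
\lim_{r\to\infty}\Ex\,F'(\theta^r)^2=\frac{1-p}{1+p}\,\rho\keff^2+\frac{\eta\zeta_g^2}{(2-\eta)S}\ge\frac{aU}{4}.
\]

\noindent(ii) \emph{Drift terms.}
Let $q(\theta)=(3\theta-|\theta|)/4$, so that $|\theta|/2\le|q(\theta)|\le|\theta|$. Write $\langle\cdot\rangle$ for expectation followed by averaging over $r<R$, $i\in[N]$ and $e<E$. Put $m=\langle|\theta^r|\rangle$ and $M=\langle|\theta_i^{r,e}|\rangle$. We have
\[
\theta_i^{r,e}=\theta^r-Z-Y,\qquad Z=\eta\Big(e\omega_i+\sum_{k<e}\xi_i^{r,k}\Big),\qquad Y=\eta\sum_{k<e}q(\theta_i^{r,k}).
\]
Here $\langle Z\rangle=0$ and $\langle|Y|\rangle\le M/8$, so
\begin{equation}\label{eq:mM}
\langle\theta_i^{r,e}\rangle\le m+\tfrac18M,\qquad\langle|Z|\rangle\le m+\tfrac98M.
\end{equation}

By \eqref{eq:round}, $\Ex F(\theta^R)=\mathcal O(R)$. Since $F(\theta)-F^*\ge\theta^2/4$, this gives $\Ex|\theta^R|=\mathcal O(\sqrt R)$. Summing all the updates yields $\langle q(\theta_i^{r,e})\rangle=-\Ex\theta^R/(\eta ER)=o(1)$, that is, $M=3\langle\theta_i^{r,e}\rangle+o(1)$. The first inequality in \eqref{eq:mM} now gives $M\le\frac{24}5m+o(1)$, and the second gives $\langle|Z|\rangle\le7m+o(1)$.

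By Jensen's inequality and the symmetry of the noise, $\Ex|Z|\ge\eta\max\{e|\omega_i|,\zeta_g\sqrt{2e/\pi}\}$. Over $e<E$, the average of $e$ is $(E-1)/2$ and that of $\sqrt e$ is at least $\sqrt{E-1}/2$. Therefore
\[
\langle|Z|\rangle\ge\tfrac38\,\eta\max\{(E-1)\keff,\sqrt{E-1}\,\zeta_g\}\ge\tfrac14\sqrt D.
\]
Consequently $\frac1R\sum_{r<R}\Ex\,F'(\theta^r)^2\ge m^2/4\ge D/3136-o(1)$.

\medskip
Finally, $\Phi=2aU+6D\le20000\max\{aU/4,\,D/3136\}$, so one of the two examples has the required property. \qed

\section*{Limitations}

Like the original theorem, Theorem~\ref{thm:main} concerns plain stochastic gradient steps on the base. It assumes that the adapters are nearly stationary and does not prove that they become so. Proposition~\ref{prop:sharp} concerns general smooth losses with $\varepsilon_\phi=0$. It does not show that every term of $\Phi$ is necessary within the DPO family, or that $C$ is optimal. The DPO counterexample needs large $E$, and we have not optimized the constants in either lower bound. None of our results bears on the experimental findings of \citet{js}.

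\end{document}
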